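# Tight Bounds for Specializing Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ten Cate, Kolaitis and Lutz introduced a framework for repairing a conjunctive query so that it fits labeled examples. We determine the complexity of their containment-based specializations for queries of arbitrary arity. Existence is ExpTime-complete, verification is DP-complete, and a smallest specialization has doubly exponential size in the worst case. The lower bounds for existence and size hold for a fixed one-atom Boolean query and a single negative example over one binary relation. For edit distance, we show that fitting within a distance bound given in binary is $\Sigma_2^{\mathrm{Exp}}$-complete when the schema and the number of examples are unrestricted.

## 1. Introduction

A user who finds a wrong tuple among the answers to a query will want to tighten the query, but no more than necessary. Ten Cate, Kolaitis and Lutz [CKL] make this precise for conjunctive queries (CQs). Given a CQ $q$ and a collection $E$ of positive and negative examples, a *containment-based specialization* is a maximally general CQ among those that are contained in $q$ and fit $E$.

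**Example 1.1.** Let $q(x) \leftarrow R(x,y)$, and suppose the user rejects the answer $a$ on the instance $\{R(a,b)\}$. A CQ contained in $q$ avoids this answer exactly when its body has a directed walk of length two. Up to equivalence, the only specialization is therefore
$$q'(x) \leftarrow R(x,y),R(u,v),R(v,w).$$
Suppose instead that $a$ is rejected on $\{R(a,b),R(b,a)\}$. Now the body must have an odd cycle. Longer odd cycles give more general queries, so there is no specialization (compare [CKL, Example 4.10]).

For Boolean queries, [CKL, Theorem 4.12] reduces specializations to weakly most-general fitting CQs, and [CKL, Corollary 4.16] derives complexity bounds. That reduction fails for unary queries. The authors conjecture that the bounds nevertheless hold in every arity, and they leave existence and construction open for a bounded number of examples. Their bounds for verification and size also do not match. We settle all of these questions.

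**Overview of contributions.** Our main result is the following.

**Theorem 1.2.** *For containment-based specializations of CQs, with the schema and the query arity part of the input:*

1. *Existence is ExpTime-complete.*
2. *Verification is DP-complete.*
3. *If a specialization exists, one can be constructed in doubly exponential time.*
4. *There are inputs of size polynomial in $n$ that have a specialization, but none with fewer than $2^{2^n}$ atoms.*

*The lower bounds in (1) and (4) hold for the fixed query $q()\leftarrow R(x,y)$, no positive examples, and a single negative example over $\{R\}$.*

| | [CKL], Boolean CQs | This paper, all arities |
|---|---|---|
| Existence | ExpTime-complete | ExpTime-complete |
| Existence, boundedly many examples | open | ExpTime-complete |
| Verification | DP-hard, in $\mathrm P^{\mathrm{NP}}_{\Vert}$ | DP-complete |
| Construction | in 2ExpTime | in 2ExpTime |
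| Size lower bound | $2^n$ | $2^{2^n}$, with one example |

The upper bounds come from a characterization of specializations that is valid in every arity (Theorem 3.6). For the lower bounds, we turn a tree automaton into one negative example whose specializations encode exactly the rejected terms (Theorem 3.10). We also obtain the complexity of existence for general containment-based repairs (Corollary 3.12).

For edit distance, [CKL] leave a gap in their Theorem 5.17 and know of no construction algorithm better than brute force. Our second result addresses both points.

**Theorem 1.3.** *For edit distance, with the schema part of the input:*

1. *Specialization existence is DP-complete for a bounded number (at least two) of examples.*
2. *With an unbounded number of examples, bounded fitting existence is $\Sigma_2^{\mathrm{Exp}}$-complete when the bound is given in binary. Moreover, neither repairs nor specializations can be constructed in exponential time unless $\Sigma_2^{\mathrm{Exp}}=\mathrm{NExpTime}$.*

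**Outline.** Section 2 fixes notation. Section 3 proves Theorem 1.2, and Section 4 proves Theorem 1.3. Section 5 lists some remaining questions.

**Related work.** Apart from [CKL], the closest work is by ten Cate, Dalmau, Funk and Lutz [CDFL23]. For weakly most-general fitting CQs, they prove that existence is ExpTime-complete, and they give a doubly exponential upper bound and an exponential lower bound on size. Their hardness proof uses unboundedly many positive examples, and it does not apply when a fitting CQ is promised to exist. Our lower bounds hold for their problem too. They remove both limitations and close the size gap.

Several of our tools are borrowed. The weakenings of Section 3.1 adapt the gap construction of Nešetřil and Tardif [NT00] and the frontiers of ten Cate and Dalmau [CD22], so that they work relative to an arbitrary, possibly cyclic, query. The existence algorithm follows the plan of [CDFL23]: bound the degree, then search bottom-up. Encoding relations by oriented paths goes back to [FV98, BDJN15], and duals of regular families of trees to [FV98, EPTT17]. In Section 4 we build exponential grids as direct products, following [Wil10, CD15]. Size-bounded fitting with a unary bound was studied in [GLS99].

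## 2. Preliminaries

**Instances, queries, and examples.** An *instance* $I$ is a finite set of relational facts, and $\mathrm{adom}(I)$ is its set of values. A $k$-ary *example* is an instance with a distinguished $k$-tuple of its values. A $k$-ary CQ is a finite set of constant-free atoms with a $k$-tuple of *answer variables*. Answer variables may repeat, and each must occur in an atom. The other variables are *existential*. We write $|q|$ for the number of atoms. As in [CKL], the empty Boolean CQ is allowed.

We identify a CQ with the example formed by its atoms and its answer tuple. We write $e\to e'$ if there is a homomorphism that preserves the distinguished tuple. Then $p\subseteq q$ holds iff $q\to p$. Every CQ is equivalent to a *core*, unique up to isomorphism, all of whose endomorphisms are automorphisms. A CQ *fits* $E=(E^+,E^-)$ if it maps to every example in $E^+$ and to none in $E^-$. Given $(q,E)$, we consider only queries over the relation symbols that occur in it.

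**Specializations.** A *candidate* for $(q,E)$ is a CQ $p$ that fits $E$ and satisfies $q\to p$. It is a *specialization* if every candidate $p'\to p$ is equivalent to $p$. Since $p'\to p$ implies that $p'$ maps to all positive examples, we have:

> $(*)$ A candidate $p$ is a specialization iff every CQ $p'$ with $q\to p'\to p$ and $p\not\to p'$ maps to a negative example.

Dropping the requirement $q\to p$ gives the *weakly most-general fitting CQs*. The *existence* problem asks whether $(q,E)$ has a specialization, *verification* asks whether a given CQ is one, and *construction* asks for one under the promise that one exists.

**Equality types.** For an example $e$ with tuple $\mathbf a$, let ${\sim_e}=\{(i,j):a_i=a_j\}$. If $e\to e'$, then ${\sim_e}\subseteq{\sim_{e'}}$. For an equivalence relation $\theta\supseteq{\sim_q}$, let $q/\theta$ be obtained by identifying the answer variables of $q$ according to $\theta$.

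**Two known results.** The *incidence graph* of an instance is the bipartite multigraph with one edge for each occurrence of a value in a fact. The *girth* is the least number of facts on a cycle of this graph.

**Theorem 2.1** (Sparse incomparability; [FV98], [Kun13, Theorem 1]). *For every instance $A$ and all $g,n$, there is an instance $B\to A$ of girth greater than $g$ such that $B\to J$ implies $A\to J$ for every instance $J$ with at most $n$ values.*

**Theorem 2.2** ([Sei90]; see also [TATA, Section 1.7]). *It is ExpTime-complete to decide whether a nondeterministic finite tree automaton rejects some term over its alphabet.*

## 3. Containment-Based Query Specializations

### 3.1. A Characterization in Every Arity

Fix $(q,E)$. We first show that specializations arise from $q$ by identifying answer variables and adding trees.

**Definition 3.1.** A *forest extension* of $q$ is a CQ $p=(q/\theta)\cup T$, with the answer tuple of $q/\theta$, such that:

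- $T$ shares no atom and no existential variable with $q/\theta$;
- the incidence graph of $T$ becomes a forest when the answer variables are deleted.

The components of this forest, viewed as sets of atoms, are the *trees* of $p$. In particular, an atom of $T$ without existential variables, which we call *ground*, is a tree by itself. The extension is *reduced* if no proper subset of $T$ yields an equivalent CQ.

**Lemma 3.2.** *Every specialization $p_0$ is equivalent to a reduced forest extension with $|T|\le |p_0|$.*

*Proof.* Let $\theta={\sim_{p_0}}$. Rename variables so that $p_0$ and $q/\theta$ have the same answer tuple and no other common variables. Let $G$ be the set of ground atoms of $p_0$.

For each other atom $f$ of $p_0$, take a new relation symbol $S_f$ with one position for each occurrence of an existential variable in $f$. Write $f[\mathbf c]$ for the result of placing $\mathbf c$ in these positions of $f$. Let $A$ contain, for each such $f$, the fact $S_f(\mathbf y)$ with $f[\mathbf y]=f$. Apply Theorem 2.1 with $g=|p_0|$ and with $n$ bounding the number of values in each negative example. Treat the values of the resulting $B$ as fresh variables, and put
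$$p_1=(q/\theta)\cup G\cup\{f[\mathbf c]:S_f(\mathbf c)\in B\}.$$
Then $q\to p_1\to p_0$.

Suppose that $p_1\to e$ for some $e\in E^-$. Let $J$ contain $S_f(\mathbf d)$ whenever $f[\mathbf d]$, with the answer variables replaced by the distinguished values, is a fact of $e$. Then $B\to J$, so $A\to J$. As $G\subseteq p_1$, this gives $p_0\to e$, a contradiction.

Thus $p_1$ is a candidate, and there is a homomorphism $h:p_0\to p_1$. Let $T=h(p_0)\setminus(q/\theta)$. Then $(q/\theta)\cup T$ is equivalent to $p_0$, and $|T|\le|p_0|$. A cycle in $T$ that avoids the answer variables would give a cycle through at most $|p_0|$ facts of $B$, so there is none. Finally, delete atoms of $T$ until the extension is reduced. ∎

Next we describe the proper generalizations of a forest extension that are still contained in $q$. Given a map $\pi$ onto the variables of $p$, a *lift* of an atom $R(z_1,\dots,z_r)$ is an atom $R(u_1,\dots,u_r)$ with $\pi(u_j)=z_j$ for all $j$.

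**Definition 3.3.** Let $p=(q/\theta)\cup T$ be a forest extension with answer tuple $x_1,\dots,x_k$. Its *weakenings* are of two kinds.

*(a)* A *split* is an equivalence relation $\eta\supseteq{\sim_q}$ obtained by dividing one class of $\theta$ in two. The variables of $p^\eta$ are the existential variables of $p$ and the classes $[i]$ of $\eta$. Let $\pi$ fix the former and send $[i]$ to $x_i$. The query $p^\eta$ has answer tuple $[1],\dots,[k]$ and consists of all lifts of atoms of $p$.

*(b)* For a tree $C$, the variables of $p^C$ are:

- each answer variable $x$, and an existential copy $x'$ of it;
- each existential variable of $p$ that does not occur in $C$;
- a variable $(y,f)$ for each atom $f\in C$ and each existential variable $y$ of $f$.

Let $\pi(x')=x$ and $\pi(y,f)=y$, and let $\pi$ fix the other variables. A variable *blocks* $f\in C$ if it is a copy $x'$ or has the form $(y,g)$ with $g\ne f$. The query $p^C$ has the answer tuple of $p$. It consists of all lifts of atoms outside $C$, together with those lifts of atoms $f\in C$ that contain a variable blocking $f$.

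A listed variable may occur in no atom. Homomorphisms ignore such variables, or send them to a dummy value.

**Example 3.4.** In [CKL, Example 4.13], the query is $q(x)\leftarrow R(x,x)$ and the negative example is $(\{R(a,a),S(b)\},a)$. Extending $q$ by the tree $\{S(x)\}$ gives a candidate whose weakening is
$$R(x,x),\ R(x,x'),\ R(x',x),\ R(x',x'),\ S(x').$$
This does not map to the negative example, so the candidate is not a specialization. The copy $x'$ inherits the atoms of $q$. This interaction between $q$ and the added tree does not occur in the Boolean case.

**Lemma 3.5.** *Let $p=(q/\theta)\cup T$ be a forest extension.*

1. *Every weakening $w$ satisfies $q\to w\to p$.*
2. *If $q\to p'\to p$ and $p\not\to p'$, then $p'$ maps to a weakening.*
3. *If $p$ is reduced, then $p$ maps to none of its weakenings.*

*Proof.* First note that if $h:p'\to p$ and ${\sim_{p'}}\subseteq\eta$, then $p'\to p^\eta$. To see this, send the $i$-th answer variable to $[i]$, and send each other variable $u$ to any $\pi$-preimage of $h(u)$.

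(1) The map $\pi$ is a homomorphism $w\to p$. The observation gives $q\to p^\eta$, and $p^C$ contains the atoms of $q/\theta$. In particular, every answer variable of $w$ occurs in an atom.

(2) Let $h:p'\to p$. If ${\sim_{p'}}\subsetneq\theta$, then some split contains $\sim_{p'}$ and the observation applies. Otherwise, we may assume that $p'$ and $p$ have the same answer tuple, and we have $q/\theta\to p'$.

A *section* of a set $S\subseteq T$ is a homomorphism $s:S\to p'$ that fixes the answer variables and satisfies $h\circ s=\mathrm{id}$. If every tree had a section, these would combine with $q/\theta\to p'$ to give $p\to p'$. So some tree $C$ has none. Root $C$ at an atom, and let $C_f$ be the set of atoms in the subtree rooted at $f$.

Let $h'$ fix the answer variables. For an existential variable $u$ of $p'$, define $h'(u)$ as follows.

- If $h(u)$ is an answer variable $x$, put $h'(u)=x'$.
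- If $h(u)$ is an existential variable outside $C$, put $h'(u)=h(u)$.
- If $h(u)$ is an existential variable $y$ of $C$, put $h'(u)=(y,g)$. Here $g$ is a child of $y$ such that $C_g$ has no section with $y\mapsto u$. If there is no such child, $g$ is the parent of $y$.

Let $\alpha$ be an atom of $p'$ and let $f=h(\alpha)$. Then $h'(\alpha)$ is a lift of $f$. Suppose that it is not in $p^C$. Then $f\in C$, and $\alpha$ agrees with $f$ wherever $f$ has an answer variable. Moreover, wherever $f$ has an existential variable $y$, the atom $\alpha$ has a variable $u_y$ with $h'(u_y)=(y,f)$.

By the definition of $h'$, for each child $y$ of $f$ and each child $g$ of $y$, the set $C_g$ has a section with $y\mapsto u_y$. Since $C$ is a tree, these sections combine with $f\mapsto\alpha$ into a section of $C_f$. If $f$ is the root, this contradicts the choice of $C$. If $f$ has a parent $y$, it contradicts $h'(u_y)=(y,f)$. Hence $h':p'\to p^C$.

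(3) Equality types rule out $p\to p^\eta$. Suppose that $h:p\to p^C$, and choose $m\ge1$ such that $\rho=(\pi h)^m$ is idempotent. Since $p$ is reduced, the image $\rho(p)$ contains $T$, so $\rho$ fixes all variables of $T$.

The homomorphism $s=h(\pi h)^{m-1}:p\to p^C$ thus fixes the answer variables and sends each existential variable $y$ of $C$ to some $(y,\sigma(y))$. For each $f\in C$, the atom $s(f)$ contains a variable blocking $f$. So $f$ has an existential variable $y$ with $\sigma(y)\ne f$.

Starting from any atom, repeatedly move from $f$ to such a $y$ and then to $\sigma(y)$. This walk never reverses its last step, since $\sigma(y)\neq f$ and $y$ cannot be chosen at $\sigma(y)$. A finite tree has no such infinite walk. ∎

Call a forest extension *tight* if it fits $E$ and each of its weakenings maps to a negative example.

**Theorem 3.6.** *A CQ $p_0$ is a specialization for $(q,E)$ iff it is equivalent to a tight forest extension $(q/\theta)\cup T$. This extension can be chosen so that:*

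1. *$|T|\le|p_0|$;*
2. *it has at most $|E^-|$ trees and at most $|E^-|$ splits, where $|E^-|$ is the number of negative examples;*
3. *each existential variable of $T$ occurs in at most $\max(1,\sum_{e\in E^-}|\mathrm{adom}(e)|)$ atoms.*

*Proof.* Tight extensions are specializations by $(*)$ and Lemma 3.5(2). Conversely, let $p$ be the reduced extension given by Lemma 3.2. It satisfies (1), and it is tight by $(*)$ and Lemma 3.5(1, 3). Also by $(*)$, deleting any nonempty subset of $T$ from $p$ gives a CQ that maps to a negative example.

For each tree $C$, choose $e_C\in E^-$ with $p\setminus C\to e_C$. If two trees had the same example, the two homomorphisms would combine into one from $p$. This bounds the number of trees.

Suppose that $p^\eta$ and $p^{\eta'}$ map to the same $e\in E^-$, with $\eta\ne\eta'$. Two distinct splits generate $\theta$, so $\theta\subseteq{\sim_e}$. The homomorphism $p^\eta\to e$ then factors through $\pi$, which gives $p\to e$, a contradiction. This bounds the number of splits.

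Finally, let $y$ occur in $d\ge2$ atoms, and let $B_1,\dots,B_d$ be the branches of its tree at $y$. Choose $h_i:p\setminus B_i\to e_i$ with $e_i\in E^-$. The pairs $(e_i,h_i(y))$ are distinct. Indeed, if the pairs for $i\ne j$ were equal, then $h_i$ together with the restriction of $h_j$ to $B_i$ would map $p$ to $e_i$. This proves (3). ∎

### 3.2. Upper Bounds

When relation arities are unbounded, a weakening can have exponentially many atoms. It has only polynomially many variables, however, and homomorphisms from it are easy to check.

Let $h$ be a map on these variables, and let $f=R(z_1,\dots,z_r)$ be an atom of $p$. Put $V_j=h(\pi^{-1}(z_j))$. For $f\in C$ in the weakening $p^C$, let $V'_j$ be the image of those variables in $\pi^{-1}(z_j)$ that block $f$. The images of all lifts of $f$, and of the lifts that contain a blocking variable, are respectively
$$V_1\times\dots\times V_r\qquad\text{and}\qquad\bigcup_{j}V_1\times\dots\times V'_j\times\dots\times V_r.\tag{$\dagger$}$$
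Whether a product of sets is included in a given relation can be decided in polynomial time, by counting the tuples of the relation that lie in the product.

*Proof of Theorem 1.2(2).* By Theorem 3.6, $p_0$ is a specialization iff both of the following hold.

- $p_0$ maps to no negative example.
- $p_0$ maps to all positive examples, and it is equivalent to a forest extension with $|T|\le|p_0|$ and at most $|E^-|$ splits, each of whose weakenings maps to a negative example.

The first condition is in coNP. For the second, a $\theta$-class made of $c$ classes of $\sim_q$ contributes $2^{c-1}-1$ splits. So we can count the splits, and list them if there are at most $|E^-|$. We guess the extension and all required maps, and check them using $(\dagger)$. The second condition is thus in NP.

DP-hardness is [CKL, Corollary 4.16(2)]. ∎

**Proposition 3.7.** *Existence is in ExpTime, and construction is possible in doubly exponential time.*

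*Proof.* We search for a tight extension $p$ that satisfies (2) and (3) of Theorem 3.6.

*Separating the trees.* A *plan* specifies:

- $\theta$, with at most $|E^-|$ splits, and a number $m\le|E^-|$ of trees $C_1,\dots,C_m$;
- which $C_i$ are ground, and their atoms, which must be distinct and outside $q/\theta$;
- for each split $\eta$, a target $e_\eta\in E^-$ for $p^\eta$, with $\eta\subseteq{\sim_{e_\eta}}$;
- for each $i$, a target $e_i\in E^-$ for $p^{C_i}$, with $\theta\subseteq{\sim_{e_i}}$, and an image in $e_i$ for every copy $x'$;
- for each $e\in E^-$ with $q/\theta\to e$, the index of a tree that must fail to map to $e$.

There are exponentially many plans, and we try them all.

The query $p$ and each weakening consist of one part coming from $q/\theta$ and one part for each tree. These parts share only answer variables and their copies, whose images the plan fixes. The requirements can therefore be checked part by part. For $q/\theta$ and the ground trees, exhaustive search takes exponential time. Each remaining tree $C=C_i$ must meet polynomially many requirements of the following forms.

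- **(A)** An example $e$ is given, with a set $V_x$ of one or two values for each answer variable $x$. There must be an assignment $h$ to the existential variables such that, with $V_y=\{h(y)\}$, we have $V_{z_1}\times\dots\times V_{z_r}\subseteq R^e$ for all atoms $R(z_1,\dots,z_r)$ of $C$. This covers the positive examples, the $p^\eta$, and the $p^{C_j}$ with $j\neq i$.
- **(B)** A requirement of form (A) must fail. This covers the negative examples assigned to $C$.
- **(C)** The atoms of $p^C$ that are lifts of atoms of $C$ must map to $e_i$, with the planned images of all $x$ and $x'$.

*Making the requirements local.* Root the incidence tree of $C$ at an atom. We label each edge between a variable $y$ and an atom $f$.

For each requirement (A) or (B), the label records the set of values for $y$ that extend to an assignment satisfying all atoms below the edge. At a variable, the set on the upper edge is the intersection of the sets on the lower edges, or all of $\mathrm{adom}(e)$ at a leaf. At a non-root atom, it is determined by the atom and the lower sets. At the root, the atom and the lower sets determine whether the requirement is met.

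For (C), the label records a proposed image $c_{y,f}$ of $(y,f)$ and a set $V_{y,f}$ of values, with the dummy value allowed. At $y$, we check that $V_{y,f}=\{c_{y,g}:g\ne f\}$ for each incident $f$. At $f$, the incident labels and the plan determine all sets in $(\dagger)$, and we check the inclusion.

Thus $C$ meets its requirements iff it has a labeling that passes all local checks.

*Finding a labeled tree.* Labels have polynomial size and nodes have polynomial degree. An atom is described locally by its relation symbol and, for each position, an answer variable or an incident edge. Hence there are exponentially many labeled neighborhoods, and each can be checked in exponential time.

By a least fixed point, compute the labels that can occur above a finite, correctly labeled subtree. Do this separately for subtrees rooted at variables and at atoms. Then look for a correct root neighborhood that uses only such labels. This takes exponential time.

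Unfolding the first derivation of each label, with fresh variables, gives a tree of exponential depth and polynomial degree. If the unfolding lists the same leaf atom twice, delete the duplicate. This does not affect (A) or (B), and it only shrinks the weakening in (C). The resulting tight extension can be written down in doubly exponential time. ∎

### 3.3. Lower Bounds with a Single Example

We view instances over one binary relation $R$ as digraphs. An *obstruction* for a digraph $H$ is a digraph $G\not\to H$. It is *minimal* if every obstruction $G'\to G$ satisfies $G\to G'$.

Every obstruction has an edge. So for $q()\leftarrow R(x,y)$ and $E=(\emptyset,\{H\})$, the specializations are exactly the minimal obstructions for $H$. They are also exactly the weakly most-general fitting CQs for $E$.

**Terms as instances.** Theorem 2.2 remains true over the fixed alphabet $\{\sigma_0,\sigma_1,\sigma_2\}$, where $\sigma_r$ has rank $r$. To see this, number the original symbols $f_0,f_1,\dots$. Code $f_i(t_1,\dots,t_r)$ by starting from $\sigma_1^i(\sigma_0)$ and attaching the codes of $t_1,\dots,t_r$ in turn as right arguments of $\sigma_2$.

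The codes are recognized by a deterministic automaton of polynomial size, which remembers $i$ and the number of arguments attached so far. A second automaton of polynomial size recognizes the codes of accepted terms, by guessing a transition and checking its arguments one at a time. The union of the second with the complement of the first rejects exactly the codes of rejected terms. From now on, all terms are over the fixed alphabet.

For a term $t$, let $I_t$ contain $S_r(a,a_1,\dots,a_r)$ for each $\sigma_r$-node $a$ with children $a_1,\dots,a_r$, and $\mathit{Root}(a)$ for the root $a$. For an automaton $\mathcal A$, let $I_{\mathcal A}$ contain $S_r(a,a_1,\dots,a_r)$ for each transition $\sigma_r(a_1,\dots,a_r)\mapsto a$, and $\mathit{Root}(a)$ for each accepting state $a$.

Then $I_t\to I_{\mathcal A}$ iff $\mathcal A$ accepts $t$. By induction from the root, a homomorphism $I_t\to I_{t'}$ exists only if $t=t'$, and it is then the identity.

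**Instances as digraphs.** There are seven pairs $(S,j)$ consisting of one of these four relation symbols and one of its positions. Number them $1,\dots,7$.

For $1\le i\le7$, define an oriented path $Z_i$ as follows. Start with a directed path through levels $0,1,\dots,9$. For each $\ell\in\{1,\dots,7\}\setminus\{i\}$, replace the edge from level $\ell$ to level $\ell+1$ by a zigzag $\rightarrow\leftarrow\rightarrow$ through levels $\ell,\ell+1,\ell,\ell+1$. Among the seven paths, only $Z_i$ contains a directed path from level $i-1$ to level $i+2$.

The digraph $\Lambda(I)$ has a vertex of level 0 for each value of $I$, and a vertex of level 9 for each fact. For each fact $f=S(a_1,\dots,a_r)$ and each $j$, a fresh copy of $Z_{(S,j)}$ joins $a_j$ to $f$. Each $\mathit{Root}$-fact $f$ also gets a *tail*, which is a directed path $f,u,v,w$ with fresh vertices of levels 10, 11 and 12. Every edge goes up one level. Put $G_t=\Lambda(I_t)$, and note that $G_t$ is connected.

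**Lemma 3.8.** *Every homomorphism $G_t\to\Lambda(I)$ preserves levels and restricts on level 0 to a homomorphism $I_t\to I$. Conversely, $I_t\to I$ implies $G_t\to\Lambda(I)$.*

*Proof.* A homomorphism from the connected digraph $G_t$ shifts all levels by the same amount. As $G_t$ uses levels 0 and 12, the shift is zero.

The interior of a copy of $Z_i$ is connected and lies within levels 1 to 8. It is therefore mapped into a single copy of some $Z_{i'}$, and its endpoints go to the endpoints of that copy. The directed path from level $i-1$ to level $i+2$ forces $i'=i$. Thus relation symbols and argument positions are preserved.

For the converse, map each path and each tail onto the corresponding one. ∎

The next lemma is an instance of the known duality for regular families of trees [FV98, EPTT17]. We include a short proof.

**Lemma 3.9.** *There is a fixed digraph $D$ such that, for every digraph $G$, we have $G\not\to D$ iff $G_t\to G$ for some term $t$.*

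*Proof.* Let the *good* vertices of $G$ form the least set closed under the following rule, for $r=0,1,2$: if a homomorphism $\Lambda(\{S_r(a,a_1,\dots,a_r)\})\to G$ sends $a_1,\dots,a_r$ to good vertices, then the image of $a$ is good. Some $G_t$ maps to $G$ iff $\Lambda(\{\mathit{Root}(a)\})$ maps to $G$ with $a$ sent to a good vertex.

These four patterns are oriented trees. Root them at $a$ and introduce unary predicates for their subtrees. This gives a fixed Datalog program that derives a predicate $\mathit{Goal}$ at some vertex iff some $G_t$ maps to $G$. Its rules have the following forms, with $m\geq 0$:
$$U(x)\leftarrow U_1(x),\dots,U_m(x),\qquad U(x)\leftarrow R(x,y),U'(y),\qquad U(x)\leftarrow R(y,x),U'(y).$$

The vertices of $D$ are the sets of predicates that omit $\mathit{Goal}$ and are closed under the rules of the first form. A pair of sets is an edge if labeling the ends of an edge with them violates no rule of the other two forms.

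If $\mathit{Goal}$ is never derived on $G$, then sending each vertex to its set of derived predicates is a homomorphism to $D$. Conversely, if $h:G\to D$, then by induction every predicate derived at a vertex $a$ belongs to $h(a)$. So $\mathit{Goal}$ is never derived. ∎

Our negative example is the disjoint union $H_{\mathcal A}=\Lambda(I_{\mathcal A})\uplus D$, which is computable in polynomial time. It has many obstructions that encode no term. The tails ensure that none of these is minimal.

**Theorem 3.10.** *Up to equivalence, the minimal obstructions for $H_{\mathcal A}$ are exactly the digraphs $G_t$ with $t$ rejected by $\mathcal A$.*

*Proof.* Let $t$ be rejected. Then $G_t$ is connected and maps to neither $\Lambda(I_{\mathcal A})$ nor $D$, so it is an obstruction. If $G\to G_t$ is an obstruction, then $G\not\to D$, and hence $G_{t'}\to G\to G_t$ for some $t'$. Lemma 3.8 gives $t'=t$. So $G_t$ is minimal.

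Conversely, let $G$ be a minimal obstruction, which we may take to be a core. Some component of $G$ is an obstruction, and $G$ maps to it by minimality. Hence $G$ is connected.

Since $G\not\to D$, there is a homomorphism $g:G_t\to G$ for some $t$. Let $(u,v)$ be the edge of $G_t$ from level 10 to level 11, and let $\varepsilon=(a,b)$ be its image. Form $Y$ from the disjoint union of $G_t$ and $G-\varepsilon$, keeping all vertices, by adding two vertices $u',v'$ and four *new* edges
$$(a,v'),\quad(u',v'),\quad(u',b),\quad(u,v').$$
In other words, $\varepsilon$ is replaced by a zigzag, and $G_t$ is attached to that zigzag. The digraph $Y$ is connected. There is a homomorphism $\pi:Y\to G$ that acts as $g$ on $G_t$, fixes $G-\varepsilon$, and sends $u',v'$ to $a,b$.

We claim that $Y$ is an obstruction. It contains $G_t$, so $Y\not\to D$. Suppose that $h:Y\to\Lambda(I_{\mathcal A})$. By Lemma 3.8, $h(u)$ has level 10. So all four new edges are mapped to edges between levels 10 and 11. Such edges are pairwise vertex-disjoint, which forces $h(a)=h(u')$ and $h(b)=h(v')$. Thus $(h(a),h(b))$ is an edge, and $h$ restricts to a homomorphism $G\to\Lambda(I_{\mathcal A})$. This contradiction proves the claim.

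By minimality there is a homomorphism $s:G\to Y$. As $G$ is a core, we may compose with an automorphism and assume that $\pi s=\mathrm{id}$.

The edge $\varepsilon$ is the middle edge of a directed walk of length three, namely the image of the tail. No new edge has this property, since $u'$ has no incoming edge and $v'$ has no outgoing edge. So $s(\varepsilon)$ is not new. As $\pi(s(\varepsilon))=\varepsilon$, it is not in $G-\varepsilon$ either, and so it lies in $G_t$.

No other edge of $G$ is sent to a new edge, because $\pi$ maps all new edges to $\varepsilon$. Thus $s$ maps the connected digraph $G$ into $G_t\uplus(G-\varepsilon)$, and therefore into $G_t$. So $G$ is equivalent to $G_t$. Since $G\not\to\Lambda(I_{\mathcal A})$, the term $t$ is rejected. ∎

*Proof of Theorem 1.2(1, 3, 4).* Proposition 3.7 gives (3) and the upper bound in (1). The lower bound in (1) follows from Theorems 2.2 and 3.10.

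For (4), let $\ell$ range over the first $n+1$ primes, and let $L\geq2^{n+1}$ be their product. For each $\ell$, take the deterministic automaton whose states are the residues modulo $\ell$ and a sink. Its transitions are $\sigma_0\mapsto0$ and $\sigma_2(i,i)\mapsto i+1$, and all others lead to the sink. Every state except the residue $-1$ is accepting.

The disjoint union $\mathcal A_n$ of these automata has size polynomial in $n$. It rejects exactly the terms that avoid $\sigma_1$ and in which every leaf has depth $-1$ modulo $L$. Such terms exist, and each has at least $2^L-1\ge2^{2^n}$ nodes.

By Theorem 3.10, $H_{\mathcal A_n}$ has a minimal obstruction, and every minimal obstruction $G$ is equivalent to $G_t$ for such a term $t$. A composition $G_t\to G\to G_t$ is the identity on level 0, by Lemma 3.8. Hence the nodes of $t$ have distinct images in $G$. Each image has an outgoing edge, so $|G|\ge2^{2^n}$. ∎

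All inputs in these reductions have a candidate. Indeed, every $G_t$ maps to the loop $R(x,x)$, and $\Lambda(I_{\mathcal A})$ has no loop, so the loop is an obstruction.

**Remark 3.11.** Both lower bounds also hold in each fixed arity $k\ge1$, with two examples. Take $q(\mathbf x)\leftarrow U(\mathbf x)$, the positive example $(\{U(\mathbf a),R(b,b)\},\mathbf a)$, and the negative example $(H_{\mathcal A}\cup\{U(\mathbf a)\},\mathbf a)$. Here the entries of $\mathbf x$, $\mathbf a$ and $b$ are distinct and fresh. Up to equivalence, the candidates are the disjoint unions of $q$ with an obstruction for $H_{\mathcal A}$, and they are ordered in the same way as these obstructions.

### 3.4. Containment-Based Query Repairs

Following [CKL], $p$ is *at least as close* to $q$ as $p'$ if $p'$ disagrees with $q$ on every example on which $p$ does. A *containment-based repair* is a fitting CQ such that no fitting CQ is strictly closer to $q$.

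**Corollary 3.12.** *The existence of containment-based repairs is coNExpTime-complete. For a bounded number (at least one) of examples, it is ExpTime-complete.*

*Proof.* Suppose that $q$ maps to all positive examples. If $p$ fits and $p\not\subseteq q$, then the conjunction $p\wedge q$ fits and is strictly closer to $q$. So all repairs are contained in $q$. By the proof of [CKL, Proposition 4.2], they are then exactly the specializations.

Otherwise, a repair exists iff a fitting CQ does. Indeed, if some CQ fits, then the direct product $p$ of the positive examples is a fitting CQ to which all fitting CQs map [CDFL23, Proposition 3.5]. Let $p'$ fit and be at least as close to $q$ as $p$. We have $q\not\to p'$, so $p'$ and $q$ disagree on the example $p'$. Then $p$ and $q$ disagree on it too, which gives $p\to p'$. Thus $p'$ is equivalent to $p$, and $p$ is a repair.

Fitting existence is coNExpTime-complete, and it is in coNP for boundedly many examples [Wil10, CD15]. Together with Theorem 1.2(1), this gives both upper bounds and ExpTime-hardness. For coNExpTime-hardness, take a fitting instance with $E^+\ne\emptyset$ and let $q$ use a fresh relation symbol. ∎

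## 4. Query Repairs Based on Edit Distance

In this section, as in [CKL], answer tuples have no repetitions. The *edit distance* of two CQs is the least size of the symmetric difference of their cores, over all bijective renamings that match the answer tuples.

An *edit-distance repair* is a fitting CQ of minimum distance to $q$. An *edit-distance specialization* is a candidate of minimum distance to $q$. *Bounded fitting existence* asks whether some fitting CQ has distance at most a given $d$ from $q$.

*Proof of Theorem 1.3(1).* Membership in DP is shown in [CKL, Theorem 5.17]. That proof also shows that an edit-distance specialization exists iff some CQ fits $E$ and $q$ maps to all positive examples. NP-hardness was noted in [SG26].

For DP-hardness, take two graphs $G$ and $G'$. Write $G^R$ for the graph $G$ stored symmetrically in the relation $R$. Let $q=G^R$, $e^+=K_3^R\uplus G'^S$ and $e^-=K_3^R\uplus K_3^S$. A specialization exists iff $q\to e^+$ and $e^+\not\to e^-$. This holds iff $G$ is 3-colorable and $G'$ is not. ∎

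A language is in $\Sigma_2^{\mathrm{Exp}}$ if membership of $x$ can be expressed as $\exists u\,\forall v\,\varphi(x,u,v)$. Here $u$ and $v$ range over bit strings of length $2^{\mathrm{poly}(|x|)}$, and $\varphi$ is decidable in time polynomial in the length of its arguments.

*Proof of Theorem 1.3(2).* For a unary bound the problem is in $\Sigma_2^p$ [CKL, Theorem 5.16]. Writing $d$ in unary therefore gives the upper bound. For hardness we take $q$ to be the empty Boolean CQ, so that the distance of $p$ from $q$ is the size of the core of $p$.

*A tiling problem.* The input consists of $n\ge1$ in unary, a set $\mathcal T$ of tiles with horizontal and vertical constraints, and subsets $\mathcal T_L,\mathcal T_R,\mathcal T_0,\mathcal T_1$ with $\mathcal T_0\cap\mathcal T_1=\emptyset$. For $w\in\{0,1\}^{2^n}$, a *$w$-tiling* is a correct tiling of the $2^n\times2^n$ grid that uses $\mathcal T_L$ in the first column, $\mathcal T_R$ in the last column, and $\mathcal T_{w_j}$ in cell $(j,0)$.

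Deciding whether some $w$ has no $w$-tiling is $\Sigma_2^{\mathrm{Exp}}$-hard. Given $x$, take a nondeterministic one-tape machine that reads $u$ from the start of its tape and ignores the remaining input. It guesses $v$, rejects if $\varphi(x,u,v)$ holds, and idles otherwise. For a suitable $n=\mathrm{poly}(|x|)$, this takes fewer than $2^n-1$ steps.

Use the standard tiles for computation tableaux, without the rejecting state. Let $\mathcal T_L$ and $\mathcal T_R$ mark the ends of the tape, and let $\mathcal T_b$ describe the cells of an initial configuration that hold the bit $b$. A $w$-tiling then exists iff $\varphi(x,u,v)$ fails for some $v$, where $u$ is the relevant prefix of $w$.

*The positive examples.* Put $W=2^{2n+5}-1$. We define an instance $P$ of exponential size. Its values are the grid cells $(j,i)$ and the nodes $(j,b,s)$ with $0\le j<2^n$, $b\in\{0,1\}$ and $0\le s\le W$.

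On the cells, $P$ has the successor relations $\mathit{Hor}$ and $\mathit{Ver}$, and marks $\mathit{Left}$ and $\mathit{Right}$ on the outer columns. Its other facts, for all indices in range, are:

- $\mathit{Next}((j,b,s),(j,b,s+1))$, where the $W$ facts with given $j$ and $b$ form the *chain* $(j,b)$;
- $\mathit{Begin}((j,b,0))$ and $\mathit{End}_b((j,b,W),(j,0))$;
- $\mathit{Jump}((j,b,W),(j+1,b',0))$;
- $\mathit{First}((0,b,0))$ and $\mathit{Last}((2^n-1,b,W))$.

At most $2\cdot4^n+10\cdot2^n+4<W$ facts lie outside the chains.

Encode values as bit strings with five fields: the sort (cell or node), $j$, $i$, $b$ and $s$. Unused fields are zero. Each relation of $P$ is a product, over the fields, of singleton, full, equality and successor relations. The first three kinds are products of relations on single bits. The successor relation on $\ell$ bits is a disjoint union of $\ell$ such products, one for each position at which the carry stops.

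Split $\mathit{Hor}$, $\mathit{Ver}$, $\mathit{Next}$ and $\mathit{Jump}$ accordingly into polynomially many symbols. The negative examples will interpret all pieces of a relation alike, so we keep the old names. Now $P$ is the direct product of polynomially many instances over $\{0,1\}$, one for each bit. These are the positive examples, and a CQ maps to all of them iff it maps to $P$.

*The negative examples.* Let $\mathit{Imp}=\{(\mathrm{on},\mathrm{on}),(\mathrm{off},\mathrm{on}),(\mathrm{off},\mathrm{off})\}$. In both negative examples, the relations not mentioned are full.

- $N_1$ has the values on and off. It has $\mathit{Next}=\mathit{Jump}=\mathit{Imp}$, $\mathit{First}=\{\mathrm{on}\}$ and $\mathit{Last}=\{\mathrm{off}\}$.
- $N_2$ has the values $\mathcal T\uplus\{\mathrm{on},\mathrm{off}\}$. It interprets the four grid relations by the tiling constraints. It has $\mathit{Next}=\mathit{Imp}$, $\mathit{Begin}=\{\mathrm{on}\}$ and $\mathit{End}_b=(\{\mathrm{on}\}\times\mathcal T_b)\cup(\{\mathrm{off}\}\times\mathcal T)$.

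A subinstance of $P$ fails to map to $N_1$ iff it has a directed path of $\mathit{Next}$- and $\mathit{Jump}$-facts from a $\mathit{First}$-node to a $\mathit{Last}$-node. Such a path contains a complete chain for every $j$. Put $d=(2^n+1)W-1$.

*Correctness.* Suppose that $w$ has no tiling. Take the chains $(j,w_j)$ and all facts that belong to no chain. This subinstance has at most $d$ facts and does not map to $N_1$. A homomorphism to $N_2$ would send these chains to on, and hence each cell $(j,0)$ into $\mathcal T_{w_j}$. It would thus give a $w$-tiling. So the subinstance is a fitting CQ of distance at most $d$.

Conversely, suppose that a fitting core has at most $d$ atoms. Its image $P'$ in $P$ also fits and has at most $d$ facts. As $P'\not\to N_1$, it contains a complete chain $(j,w_j)$ for each $j$. By the choice of $d$, it contains no other complete chain.

Suppose that there were a $w$-tiling. Map the cells according to it. Send $(j,b,s)$ to on if $P'$ contains the first $s$ facts of the chain $(j,b)$, and to off otherwise. Then $(j,b,W)$ is sent to on only if $b=w_j$. So this map is a homomorphism $P'\to N_2$, a contradiction. This proves hardness.

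*Construction.* The instance $P$ itself always fits, because $\mathcal T_0\cap\mathcal T_1=\emptyset$. So the inputs above always have repairs, and these coincide with the specializations because $q$ is empty.

Suppose that a repair $p$ could be computed in exponential time. The input is a yes-instance iff $p$ has an endomorphism whose image has at most $d$ atoms. Such an endomorphism can be guessed and checked in exponential time. Hence $\Sigma_2^{\mathrm{Exp}}=\mathrm{NExpTime}$. ∎

## 5. Discussion

For containment-based specializations, the arity of the query does not affect worst-case complexity, although the Boolean characterization has to be replaced. Limiting the number of examples does not help either. This separates specializations from containment-based generalizations, which can be constructed in polynomial time from boundedly many examples [CKL, Corollary 4.7]. For specializations, a single negative example can force a doubly exponential output.

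We have not determined whether Theorem 1.3(2) holds over a fixed schema. It would also be useful to identify natural classes of negative examples that guarantee specializations of polynomial size. Theorem 3.10 shows that restricting to acyclic digraphs of bounded height is not enough, if one fixed additional digraph is allowed as part of the example.

## References

- **[BDJN15]** J. Bulín, D. Delić, M. Jackson, T. Niven. A finer reduction of constraint problems to digraphs. *Log. Methods Comput. Sci.* 11(4), 2015.
- **[CD15]** B. ten Cate, V. Dalmau. The product homomorphism problem and applications. *ICDT*, 2015.
- **[CD22]** B. ten Cate, V. Dalmau. Conjunctive queries: unique characterizations and exact learnability. *ACM Trans. Database Syst.* 47(4), 2022.
- **[CDFL23]** B. ten Cate, V. Dalmau, M. Funk, C. Lutz. Extremal fitting problems for conjunctive queries. *PODS*, 2023. arXiv:2206.05080.
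- **[CKL]** B. ten Cate, Ph. Kolaitis, C. Lutz. Query repairs. arXiv:2501.11162; extended abstract in *ICDT*, 2025. Numbering refers to the corrected full version.
- **[EPTT17]** P. L. Erdős, D. Pálvölgyi, C. Tardif, G. Tardos. Regular families of forests, antichains and duality pairs of relational structures. *Combinatorica* 37, 2017.
- **[FV98]** T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28(1), 1998.
- **[GLS99]** G. Gottlob, N. Leone, F. Scarcello. On the complexity of some inductive logic programming problems. *New Gener. Comput.* 17, 1999.
- **[Kun13]** G. Kun. Constraints, MMSNP and expander relational structures. *Combinatorica* 33, 2013. arXiv:0706.1701.
- **[NT00]** J. Nešetřil, C. Tardif. Duality theorems for finite structures (characterising gaps and good characterisations). *J. Combin. Theory Ser. B* 80, 2000.
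- **[Sei90]** H. Seidl. Deciding equivalence of finite tree automata. *SIAM J. Comput.* 19(3), 1990.
- **[SG26]** P. Senellart, A. Gnatenko. Machine-checking two years of database theory complexity results, with logic and with machines. arXiv:2612.18682, 2026.
- **[TATA]** H. Comon et al. *Tree Automata Techniques and Applications*, 2007.
- **[Wil10]** R. Willard. Testing expressibility is hard. *CP*, 2010.
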